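\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\icx}{\le_{\mathrm{icx}}}

\title{Harmonic Laws for Fork-Join Queues with Arbitrary Arrivals and Exponential or Log-Concave Service}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splitting jobs over more servers of a Fork-Join (FJ) queue shortens the tasks, but each job must wait for more of them. We quantify this trade-off for the actual delays, under arbitrary arrivals that are independent of the service times. Let $H_s$ be the $s$-th harmonic number.

For $s$ identical exponential servers, we prove that the mean response time, averaged over the jobs, is a concave function of $H_s$. In particular it is at most $H_s$ times its single-server value, a bound previously known for renewal arrivals. For stable, stationary ergodic arrivals with a finite single-server mean, the slope decreases to a constant that depends only on the arrival and service rates.

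For independent log-concave service times, we prove that passing from $s$ to $s'>s$ identical servers reduces the waiting and response time of every job in the increasing convex order, provided tasks speed up by at least $H_{s'}/H_s$. This factor is best possible. For strategies that choose the number of servers in advance, we deduce exactly which numbers need to be considered. With task times $X/s^\varphi$, using all $N$ servers is optimal for all arrivals, all log-concave $X$ and all increasing convex costs if and only if $N^\varphi\ge H_N$.
\end{abstract}

\section{Introduction}

Fork-Join (FJ) queues describe systems in which a job is divided among parallel servers and is finished only when its last task is. Examples include MapReduce, striped storage and multipath transport. A basic design decision in each of them is how many servers to use. More servers give shorter tasks, which is the \emph{parallelization benefit}. They also give more chances for one task to be late, which is the \emph{synchronization penalty}.

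KhudaBukhsh, Rizk, Fr\"ommgen and Koeppl \cite{KRFK} formulated this decision as a scheduling problem. A strategy draws a number $S$ of servers from a pool of $N$ and keeps them. Task times are then distributed as $X/S^\varphi$, where $\varphi$ depends on the application. Since the delay distribution is not available in closed form, they minimized an upper bound on its tail. They concluded that one should use all servers when the benefit outweighs the penalty, and a single server otherwise.

Comparing upper bounds does not order the systems themselves, so two questions remain. How much does one more server really cost? And how much speedup pays for it? The classical answer to the first is that $N$ exponential servers multiply the mean response time by at most $H_N=1+\frac12+\dots+\frac1N$ \cite{NT,BMS}. That result needs renewal arrivals, and it compares $N$ servers only with one.

We give answers that hold for every arrival process and that cannot be improved in this generality. Our contributions are the following. \textbf{(1)} With identical exponential servers, the job-averaged mean response time is concave in $H_s$. In the stationary ergodic case with finite means we also find the limiting slope. For Poisson arrivals this tightens the classical upper and lower bounds for all $N\ge3$. \textbf{(2)} With identical servers and log-concave service times, a speedup of $H_{s'}/H_s$ pays for the step from $s$ to $s'$ servers, for every job and every increasing convex cost. \textbf{(3)} In the same setting, we find the smallest set of server numbers that always contains an optimal strategy, for any strictly increasing speedup function. We also solve the budget-constrained problem of \cite{KRFK} under linear scaling.

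Sect.~\ref{sec:fj} describes the model and treats the synchronization penalty. Sect.~\ref{sec:sched} adds scaling and derives the optimal strategies. Sect.~\ref{sec:eval} gives numerical values, Sect.~\ref{sec:related} reviews related work, and Sect.~\ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Fork-Join queueing systems with arbitrary arrivals}
\label{sec:fj}

We write $[N]=\{1,\dots,N\}$, $x^+=\max(x,0)$ and $H_0=0$.

\subsection{System description}

Jobs arrive at an initially empty system at times $t_1\le t_2\le\cdots$. These times may be random, with any joint law. Each job sends one task to each of $s$ work-conserving first-come-first-served servers. The task of job $j$ at server $n$ takes time $X_{n,j}/c$, where $c>0$ is the \emph{speed}. The response time and the waiting time of job $j$ are
\begin{equation}\label{eq:RW}
\begin{aligned}
R_j(s,c)&=\max_{n\in[s]}\ \max_{i\le j}\Big\{\frac1c\sum_{l=i}^jX_{n,l}-(t_j-t_i)\Big\},\\
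W_j(s,c)&=\big(R_{j-1}(s,c)-(t_j-t_{j-1})\big)^+,\qquad W_1(s,c)=0 .
\end{aligned}
\end{equation}
As in \cite{KRFK}, a job waits until its last task enters service. If the input sequence is stationary, the laws of $R_j$ and $W_j$ increase stochastically to their steady-state laws. The latter are obtained by indexing jobs by $\mathbb Z$ and letting $i$ in \eqref{eq:RW} range over all integers up to $j$ \cite{Loynes}.

We use two sets of assumptions.
\begin{itemize}
\item[(E)] The $X_{n,j}$ are iid exponential with rate $\mu$ and independent of the arrivals.
\item[(L)] There is a $\sigma$-field $\mathcal G$ for which the arrival times are measurable. Given $\mathcal G$, the $X_{n,j}$ are independent and nonnegative, with log-concave laws that may depend on $j$ but not on $n$.
\end{itemize}
A log-concave law is a point mass or has a log-concave density. Thus (L) includes (E), as well as uniform, Erlang and shifted exponential service times. It also allows all tasks of a job to be multiplied by a $\mathcal G$-measurable job size, which may be heavy-tailed and correlated with the arrivals.

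\subsection{The synchronization penalty}

Fix the speed $c=1$ and a number of jobs $J$. Define
\begin{equation}\label{eq:rd}
r_s=\frac1J\sum_{j=1}^J\E[R_j(s,1)],\qquad r_0=0,\qquad d_s=s\,(r_s-r_{s-1}).
\end{equation}
The $s$-th server adds $d_s/s$ to the mean response time, and $d_s$ is the slope of $r_s$ plotted against $H_s$.

\begin{theorem}\label{thm:concave}
Assume (E). For every arrival process and every $J$,
\[
d_1\ge d_2\ge d_3\ge\cdots .
\]
Hence $r_s$ is a concave function of $H_s$, the ratio $r_s/H_s$ is nonincreasing, and for $1\le s\le N$,
\begin{equation}\label{eq:extrap}
r_N\le r_s+(H_N-H_s)\,d_s\le H_N\,r_1 .
\end{equation}
The same holds for the steady-state means if the inter-arrival times are stationary and the steady-state mean $r_1$ is finite.
\end{theorem}

The proof is in Appendix~A. Given the arrivals, the servers are independent, so everything is determined by the survival functions of the departure times at one server. We derive a family of entropy inequalities for these functions. We then combine the inequalities with nonnegative weights obtained from a renewal equation.

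The average over jobs is essential. Let $\mu=1$, and let a job arrive $m+z\sqrt m$ time units after a batch of $m$ jobs. As $m\to\infty$, its response time at each server, divided by $\sqrt m$, tends in law and in expectation to $(Z-z)^+$ with $Z$ standard normal. For large $z$, a second server therefore nearly doubles this job's mean response time, although $H_2=3/2$. Theorem~\ref{thm:concave} shows that the earlier jobs always make up for such a job.

For an arrival rate $0<\lambda<\mu$, let $\gamma$ be the positive solution of
\begin{equation}\label{eq:gamma}
\gamma=\mu\,(1-e^{-\gamma/\lambda}).
\end{equation}
With evenly spaced arrivals, the servers are independent $D/M/1$ queues whose steady-state response times are exponential with rate $\gamma$. Then $r_s=H_s/\gamma$, so all inequalities in Theorem~\ref{thm:concave} are equalities. This slope is also the limit for other arrival processes of the same rate.

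\begin{theorem}\label{thm:limit}
Assume (E). Let the inter-arrival times be stationary and ergodic with finite mean $1/\lambda>1/\mu$. If the steady-state mean $r_1$ is finite, then the steady-state means satisfy
\[
s\,(r_s-r_{s-1})\ \downarrow\ 1/\gamma\qquad\text{as }s\to\infty .
\]
\end{theorem}

The two theorems give computable bounds. Theorem~\ref{thm:limit} and the next result are proved in Appendix~B.

\begin{corollary}\label{cor:bounds}
(a) Assume (E) and Poisson arrivals with $\rho=\lambda/\mu<1$. In steady state, for $N\ge2$,
\[
\frac{12-\rho}{8(\mu-\lambda)}+\frac{H_N-3/2}{\gamma}\ \le\ r_N\ \le\ \frac{1+(1-\rho/4)(H_N-1)}{\mu-\lambda}.
\]
(b) Modify (E) so that server $n$ has rate $\mu_n$, with $\mu_1\le\dots\le\mu_N$. Let $r_1(\mu_n)$ be the job-averaged mean response time of server $n$ alone. For every arrival process, the job-averaged mean response time of the FJ system is at most $\sum_{n=1}^N r_1(\mu_n)/n$.
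\end{corollary}

\noindent\textbf{Example: Provisioning from a trace.} Suppose that a recorded arrival trace is fed to identical exponential servers. Once the mean response times $r_1$ and $r_2$ are known, \eqref{eq:extrap} gives $r_N\le r_1+2(H_N-1)(r_2-r_1)$ for every $N$. No traffic model has to be fitted to the trace.

\section{Scheduling under application specific scaling}
\label{sec:sched}

We now let the speed grow with the number of servers. For nonnegative random variables, $Y\icx Y'$ means that $\E[\psi(Y)]\le\E[\psi(Y')]$ for all nondecreasing convex $\psi\ge0$. Equivalently, $\E[(Y-x)^+]\le\E[(Y'-x)^+]$ for all $x\ge0$. This \emph{increasing convex order} compares the means, all higher moments, and the expected lateness for every deadline.

\subsection{Homogeneous servers: Comparing two systems}

\begin{theorem}\label{thm:icx}
Let $1\le s<s'$ and $c,c'>0$. If
\begin{equation}\label{eq:speedup}
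c'/c\ \ge\ H_{s'}/H_s ,
\end{equation}
then under (L), for every arrival process and every job $j$,
\[
R_j(s',c')\icx R_j(s,c)\qquad\text{and}\qquad W_j(s',c')\icx W_j(s,c).
\]
For stationary input, the same holds in steady state. If \eqref{eq:speedup} fails, then $\E[R_1(s',c')]>\E[R_1(s,c)]$ under (E).
\end{theorem}

So, among all arrival processes and all log-concave laws, an isolated job with exponential tasks needs the largest speedup. Unlike Theorem~\ref{thm:concave}, this result holds job by job, because a higher speed also drains the backlog that a job finds.

The proof is in Appendix~C. Its key steps are: 1) the later a task finishes, the older its busy period tends to be; and 2) together with a failure rate inequality, this makes the gain from speed exceed the loss from synchronization along a continuous path from $s$ to $s'$.

\subsection{Homogeneous servers: Optimal strategies}

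Suppose that using $s$ servers gives speed $c_s$, where $0<c_1<\dots<c_N$. Following \cite{KRFK}, a \emph{strategy} is the law of a number $S\in[N]$ that is drawn once, independently of everything else. Job $j$ then has response time $R_j(S,c_S)$ and waiting time $W_j(S,c_S)$. One strategy \emph{dominates} another if both times are smaller in the order $\icx$ for every $j$. Put
\[
e_s=H_s/c_s,\qquad \mathcal S=\{s\in[N]:\ e_s<e_{s'}\text{ whenever }s<s'\le N\}.
\]

\begin{theorem}\label{thm:opt}
(a) Under (L), every strategy is dominated by a strategy supported on $\mathcal S$. The latter can be chosen without knowing the arrivals or the service laws.

(b) Under (E), for each $s\in\mathcal S$ there is a finite deterministic arrival sequence for which $S=s$ is the only strategy that minimizes the job-averaged mean response time.

(c) Let $c_s=s^\varphi$ with $\varphi>0$. If $N^\varphi\ge H_N$, then $\mathcal S=\{N\}$. Otherwise $\mathcal S=\{1,\dots,s_0\}\cup\{N\}$, where $s_0$ is the largest $s<N$ with $e_s<e_N$, and $H_{s_0}<1/\varphi$. If $\varphi\ge\log_2(3/2)$, then under (L) the choice $S=s+1$ dominates $S=s$ for every $s<N$.
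\end{theorem}

The proof is in Appendix~D.

\noindent\textbf{Optimal strategy under partial scaling:} Theorem~\ref{thm:opt} gives a precise form to the rule of \cite{KRFK}. The benefit outweighs the penalty for all arrivals and all log-concave laws exactly when $N^\varphi\ge H_N$. Below this threshold, the rule that is valid for all arrivals is ``few or all'' rather than ``one or all''. Here few means fewer than $e^{1/\varphi}$, however large the pool is.

\noindent\textbf{Optimization under a budget constraint:} For linear scaling and a budget $\E[S]\le S^*$, the tail bound is minimized in \cite{KRFK} over binomial strategies. For increasing convex costs, a short separate argument, also in Appendix~D, gives the optimum over all strategies.

\begin{theorem}\label{thm:budget}
Assume (L), $c_s=s$ and $1\le S^*\le N$. The strategy with mean $S^*$ supported on $\{\lfloor S^*\rfloor,\lceil S^*\rceil\}$ dominates every strategy with $\E[S]\le S^*$.
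\end{theorem}

In this setting, randomization is needed only to spend a fractional budget.

\subsection{Heterogeneous servers}

Let the servers belong to $K$ classes, and allow the laws in (L) to depend on the class as well as on $j$. A configuration uses $s_k\ge1$ servers of class $k$ at speed $c^{(k)}$.

\begin{corollary}\label{cor:classes}
In this setting, suppose that $s_k'\ge s_k$ and $c'^{(k)}/c^{(k)}\ge H_{s'_k}/H_{s_k}$ for all $k\in[K]$. Then the primed configuration dominates the unprimed one, for every arrival process.
\end{corollary}

The proof is at the end of Appendix~C.

\section{Evaluation of the bounds and thresholds}
\label{sec:eval}

\noindent\textbf{Mean response time:} Take Poisson arrivals with $\lambda=0.9$ and exponential servers with $\mu=1$, so that $1/\gamma\approx5.1787$. The table compares Corollary~\ref{cor:bounds}(a) with the classical bounds $H_N/\gamma\le r_N\le H_N/(\mu-\lambda)$ of \cite{NT,BMS}. Endpoints are rounded outward.
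\begin{center}
\begin{tabular}{c|c|c}
$N$ & classical bounds & Corollary~\ref{cor:bounds}(a)\\ \hline
3 & $[9.49,\ 18.34]$ & $[15.60,\ 16.46]$\\
5 & $[11.82,\ 22.84]$ & $[17.93,\ 19.95]$\\
10 & $[15.16,\ 29.29]$ & $[21.27,\ 24.95]$
\end{tabular}
\end{center}

\noindent\textbf{Scaling thresholds:} The critical exponent $\log H_N/\log N$ of Theorem~\ref{thm:opt}(c) is about $0.585$ for $N=2$, $0.467$ for $N=10$ and $0.357$ for $N=100$. Thus, under (L), a square-root speedup already makes it optimal to use all of ten servers, at every load and for every traffic pattern.

\section{Related work}
\label{sec:related}

The exponential FJ queue with two servers and Poisson arrivals was solved by Flatto and Hahn \cite{FH}. Nelson and Tantawi \cite{NT} derived its mean response time, which we use in Corollary~\ref{cor:bounds}. For general $N$, the works closest to Theorem~\ref{thm:concave} are \cite{NT} and that of Baccelli, Makowski and Shwartz \cite{BMS}. They bound the response time by a maximum of independent copies, using association. With renewal arrivals and exponential service each copy is exponential, and $r_N\le H_Nr_1$ follows. For general arrivals the copies need not be exponential, and this route to the harmonic bound is not available. It also does not give concavity in $H_N$, even for Poisson arrivals. The comparison with evenly spaced arrivals in the proof of Theorem~\ref{thm:limit} is from \cite{BMS}.

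The widely used approximation of \cite{NT} is affine in $H_N$ and exact at $N=2$. By Theorem~\ref{thm:concave}, its error changes sign at most once on $N\ge3$. Other approximations are given in \cite{VM,KS}, and numerical bounds for Markovian models in \cite{Balsamo}. Bounds of order $\log N$ for non-renewal arrivals are proved in \cite{RPC,FJ}, under Markov or moment generating function assumptions. The constant $1/\gamma$ appears in the limit theorem of Schol, Vlasiou and Zwart \cite{SVZ} for the waiting time under renewal arrivals; see \cite{Meijer} for a Brownian version. Theorem~\ref{thm:limit} concerns the increments of the mean, shows that they converge monotonically after multiplication by $s$, and allows ergodic arrivals.

The scheduling problem and the power scaling are those of \cite{KRFK}, and linear scaling was considered earlier in \cite{RPC}. The level of parallelism is optimized in \cite{BDH} for a model in which the pieces of a job can be made to finish together. It is optimized in \cite{PSW} for a single job with redundancy. We know of no earlier sharp criterion that orders FJ queues of different sizes under sublinear scaling.

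Several of our tools come from other areas. Comparisons of the order statistics of one iid sample with exponential ones go back to Barlow and Proschan \cite{BP}. The functions $-\log v_j$ in Appendix~A obey Newell's car-following equations \cite{Newell}, and Lemma~\ref{lem:entropy} is modeled on entropy inequalities for conservation laws \cite{Kruzhkov,CM}. Lemma~\ref{lem:ifra} is a case of an inequality of Block and Savits \cite{BS}, and Lemma~\ref{lem:age} uses total positivity \cite{Karlin}.

\section{Conclusions}
\label{sec:concl}

The harmonic numbers govern synchronization in FJ queues well beyond renewal traffic. With identical exponential servers, the job-averaged mean response time is concave in $H_s$ for any arrivals. With log-concave service times, $H_{s'}/H_s$ is the least speedup that always pays for the additional servers, and this determines which numbers of servers need to be considered.

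Some questions remain open. We have proved Theorem~\ref{thm:concave} only for exponential service. Our comparisons cover increasing convex costs, and do not order individual percentiles. When $\mathcal S$ has several elements, the best of them depends on the traffic, and we do not compute it. Strategies that change the set of servers from job to job are not covered.

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:concave}}

The inequalities are linear in $(r_s)$. We may therefore condition on $t_1,\dots,t_J$, and rescale time so that $\mu=1$. Let $D_j$ be the departure time of task $j$ from one fixed server, and put
\[
v_j(t)=\Prob(D_j>t),\qquad v_0=0,\qquad \xi_j=v_{j-1}/v_j .
\]
For $t\le t_j$ we have $v_j(t)=1$. At a time $t>t_j$, task $j$ is in service with probability $v_j-v_{j-1}>0$, and it then completes at rate one. Hence
\begin{equation}\label{eq:ode}
\dot v_j=-(1-\xi_j)\,v_j,\qquad 0\le\xi_j<1\qquad(t>t_j).
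\end{equation}
Each $v_j$ is positive and Lipschitz. On $[t_j,\infty)$ it is integrable and decreases strictly from $1$ to $0$.

The servers are now independent, so $Jr_s=\sum_j\int_{t_j}^\infty[1-(1-v_j)^s]\,dt$ and
\begin{equation}\label{eq:d}
Jd_s=\sum_{j=1}^J\int_{t_j}^\infty s\,v_j(1-v_j)^{s-1}dt .
\end{equation}
For a function $\omega$, define
\begin{equation}\label{eq:g}
g(a)=-a\,\frac{d}{da}\big(a\,\omega(a)\big).
\end{equation}
The choice $\omega(a)=(1-a)^s$ gives $g(a)=sa(1-a)^{s-1}-(s+1)a(1-a)^s$. For this choice, $d_s\ge d_{s+1}$ is the inequality
\begin{equation}\label{eq:goal}
\sum_{j=1}^J\int_{t_j}^\infty g(v_j)\,dt\ge0 .
\end{equation}
It suffices to prove \eqref{eq:goal} when $\omega$ is smooth and nonincreasing on $[0,\infty)$ and vanishes on $[a_0,\infty)$ for some $a_0<1$. Indeed, we can approximate $(1-a)^s$ by $\int_a^\infty s(1-u)^{s-1}\chi(u)\,du$, with smooth cutoffs $0\le\chi\le1$ that have compact support in $(0,1)$ and increase to $1$ there. The corresponding functions $g$ converge on $(0,1)$ and satisfy $|g(a)|\le(s+1)a$, so dominated convergence applies. Fix such a smooth $\omega$ from now on.

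\begin{lemma}\label{lem:entropy}
Let $0<\sigma<1$. Let $\kappa\ge0$ be continuous on $(0,\infty)$ and vanish on $[\sigma,\infty)$. For $\xi>\sigma$, put
\[
\Delta(a,\xi,\sigma)=(\xi-\sigma)\kappa(a)-(1-\sigma)\kappa(\xi a)+(1-\xi)\kappa(\sigma a),
\]
and put $\Delta=0$ for $\xi\le\sigma$. Then for every $T>t_J$,
\[
\sum_{j=1}^J\int_{t_j}^T\Delta(v_j,\xi_j,\sigma)\,dt\ge0 .
\]
\end{lemma}

\begin{proof}
Define the nonnegative functions
\[
\eta_j=\int_{\sigma v_j}^{\max(v_{j-1},\,\sigma v_j)}\frac{\kappa(x)}{x}\,dx,\qquad q_j=(\xi_j-\sigma)^+\kappa(v_j),\qquad q_0=0 .
\]
Each $\eta_j$ is Lipschitz on $[t_1,T]$. We claim that, almost everywhere,
\begin{equation}\label{eq:cell}
\dot\eta_j+q_j-q_{j-1}\le\ind(t>t_j)\,\Delta(v_j,\xi_j,\sigma).
\end{equation}
If $t\le t_j$, then $v_j=1$, and $\eta_j=q_j=0$ because $\kappa$ vanishes on $[\sigma,\infty)$. If $\xi_j\le\sigma$, then again $\eta_j=q_j=0$. Since $\dot\eta_j=0$ almost everywhere on $\{\eta_j=0\}$, \eqref{eq:cell} holds in both cases. In the remaining case, $t>t_j$ and $\xi_j>\sigma$, so $j\ge2$. By \eqref{eq:ode},
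\begin{align*}
\dot\eta_j&=-(1-\xi_{j-1})\kappa(v_{j-1})+(1-\xi_j)\kappa(\sigma v_j)\\
&\le q_{j-1}-(1-\sigma)\kappa(v_{j-1})+(1-\xi_j)\kappa(\sigma v_j).
\end{align*}
Adding $q_j-q_{j-1}$ gives \eqref{eq:cell}. Now sum \eqref{eq:cell} over $j$ and integrate over $[t_1,T]$. The left side becomes $\sum_j\eta_j(T)+\int_{t_1}^Tq_J\,dt\ge0$.
\end{proof}

The next lemma tells us which $\kappa$ to use for each $\sigma$. Subscripts on $f$ denote partial derivatives.

\begin{lemma}\label{lem:renewal}
There is a smooth function $f(x,\sigma)\ge0$ on $(0,\infty)\times(0,1)$ with the following properties.
\begin{itemize}
\item[(i)] $f_\sigma\ge0$, and $f(x,\sigma)=0$ for $x\ge a_0\sigma$.
\item[(ii)] For each $\delta>0$ there is $C_\delta$ such that $f(x,\sigma)\le C_\delta\,\sigma$ whenever $\sigma\le1/2$ and $x\ge\delta\sigma$.
\item[(iii)] For all $a>0$ and $0<\sigma<1$,
\begin{equation}\label{eq:breg}
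f(a,\sigma)-f(\sigma a,\sigma)-(1-\sigma)\,a\,f_x(\sigma a,\sigma)=g(a).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Let $V_1,V_2,\dots$ be iid uniform on $[0,1]$, and let $U_i=1+(1/\sigma-1)V_i$. Set
\[
m(x,\sigma)=\frac1{1-\sigma}\sum_{k\ge0}\E\Big[\omega\Big(\frac{x\,U_1\cdots U_k}{\sigma}\Big)\Big],\qquad f(x,\sigma)=x\,m(x,\sigma).
\]
The $k$-th integrand vanishes unless $V_1+\dots+V_k\le C$, where $C=\sigma^2/(x(1-\sigma))$. This event has probability at most $C^k/k!$. On a compact set of $(x,\sigma)$, the constant $C$ is bounded, and the derivatives of order $l$ of the integrand are $O((k+1)^l)$. So the series and all its derivatives converge locally uniformly, and $f$ is smooth.

The argument of $\omega$ is at least $x/\sigma$ and decreases in $\sigma$. Since $\omega$ is nonnegative and nonincreasing, (i) follows. In (ii) we have $C\le1/\delta$, so $m\le2\omega(0)e^{1/\delta}$. This proves (ii), because $f=0$ unless $x<\sigma$.

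For (iii), fix $\sigma$ and omit it from the notation. Conditioning on $U_1$ gives $m(x)=\omega(x/\sigma)/(1-\sigma)+\E[m(xU_1)]$. For $x=\sigma a$, the variable $xU_1$ is uniform on $[\sigma a,a]$, so
\[
(1-\sigma)\,a\,m(\sigma a)-\int_{\sigma a}^am(u)\,du=a\,\omega(a).
\]
Differentiate in $a$ and multiply by $-a$. This gives
\[
a\,m(a)-a\,m(\sigma a)-(1-\sigma)\sigma a^2m'(\sigma a)=g(a),
\]
which is \eqref{eq:breg} for $f=xm$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:concave}]
For each $\sigma$, apply Lemma~\ref{lem:entropy} with
\[
\kappa(x)=\kappa^\sigma(x)=f_\sigma(x,\sigma)/(1-\sigma).
\]
This is allowed by Lemma~\ref{lem:renewal}(i). Differentiating \eqref{eq:breg} in $\sigma$ gives
\[
\kappa^\sigma(a)-\kappa^\sigma(\sigma a)=a\,\frac{d}{d\sigma}\big[f_x(\sigma a,\sigma)\big].
\]
For fixed $a$ and $\xi$, and for $\sigma<\xi<1$, we therefore have
\[
\Delta(a,\xi,\sigma)=(1-\sigma)\big[\kappa^\sigma(a)-\kappa^\sigma(\xi a)\big]-(1-\xi)\big[\kappa^\sigma(a)-\kappa^\sigma(\sigma a)\big]=\Theta'(\sigma),
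\]
where
\[
\Theta(\sigma)=f(a,\sigma)-f(\xi a,\sigma)-(1-\xi)\,a\,f_x(\sigma a,\sigma).
\]
By \eqref{eq:breg}, $\Theta(\xi)=g(a)$.

Fix $T>t_J$. Both $\Delta(v_j,\xi_j,\sigma)$ and $g(v_j)$ vanish when $v_j>a_0$. On the compact set $\{t\in[t_j,T]:v_j(t)\le a_0\}$, we have $v_j\ge\delta$ and $\xi_j\le1-\delta$ for some $\delta>0$. So consider $\delta\le a\le1$, $0\le\xi\le1-\delta$ and $0<\varepsilon\le1/2$.

By \eqref{eq:breg} and Lemma~\ref{lem:renewal}(ii), $af_x(\varepsilon a,\varepsilon)=-g(a)+O(\varepsilon)$. If $\xi>\varepsilon$, a second use of Lemma~\ref{lem:renewal}(ii) gives $\Theta(\varepsilon)=(1-\xi)g(a)+O(\varepsilon)$. Thus
\begin{equation}\label{eq:sigmaint}
\int_\varepsilon^1\Delta(a,\xi,\sigma)\,d\sigma=\xi\,g(a)+O(\varepsilon),
\end{equation}
uniformly in $a$ and $\xi$. If $\xi\le\varepsilon$, the integral is zero and \eqref{eq:sigmaint} still holds.

Integrate the inequality of Lemma~\ref{lem:entropy} over $\sigma\in[\varepsilon,1)$. The integrand is bounded for fixed $\varepsilon$, so we may exchange the integrals. Using \eqref{eq:sigmaint}, let $\varepsilon\downarrow0$ and then $T\to\infty$. Since $|g(a)|=O(a)$, we obtain
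\[
\sum_{j=1}^J\int_{t_j}^\infty\xi_j\,g(v_j)\,dt\ge0 .
\]
On the other hand, by \eqref{eq:ode} and \eqref{eq:g}, each $j$ satisfies
\[
\int_{t_j}^\infty(1-\xi_j)\,g(v_j)\,dt=\int_0^1\frac{g(a)}a\,da=-\omega(1)=0 .
\]
Adding these relations proves \eqref{eq:goal}, and hence $d_s\ge d_{s+1}$. The other claims for finite $J$ follow from $r_s=\sum_{k\le s}d_k/k$.

For stationary inter-arrival times, $\E[R_j(s,1)]$ increases to the steady-state mean, which is at most $s$ times the single-server mean and so is finite. The averages \eqref{eq:rd} have the same limit as $J\to\infty$, and the inequalities pass to this limit.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:limit} and Corollary~\ref{cor:bounds}}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
By Theorem~\ref{thm:concave}, $d_s$ decreases to a limit. The weighted averages $r_s/H_s$ have the same limit, so it suffices to show $r_s/H_s\to1/\gamma$. Index the jobs by $\mathbb Z$, and write $R_j(s)$ for the stationary response times. These are convex in the inter-arrival times. Jensen's inequality, conditional on the service times, gives $r_s\ge H_s/\gamma$.

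For the upper bound, fix $h\in(1/\mu,1/\lambda)$. Let $R^h_j(s)$ be the stationary response time with the same service times and constant spacing $h$. Its mean is $H_s/\gamma_h$, where $\gamma_h=\mu(1-e^{-h\gamma_h})>0$. Let $\mathcal T$ be the $\sigma$-field of the inter-arrival times, and put
\[
Z_{s,j}=\E[R_j(s)\mid\mathcal T]/H_s,\qquad L_j=\sup_{i\le j}\{(j-i)h-(t_j-t_i)\}.
\]
By ergodicity, $t_j-jh\to\pm\infty$ as $j\to\pm\infty$. Hence, almost surely, all $L_j$ are finite and $\{j:L_j=0\}$ is unbounded in both directions. Since $R_j(s)\le R^h_j(s)+L_j$,
\begin{equation}\label{eq:pointwise}
\limsup_{s\to\infty}Z_{s,j}\le1/\gamma_h\qquad\text{almost surely}.
\end{equation}

The variable $L_j$ need not be integrable, so we use Theorem~\ref{thm:concave} to justify taking expectations. Cut $\mathbb Z$ into finite blocks, starting a new block at each $i$ with $L_i=0$. For $j$ in the block $I$ that starts at $i$, let $\tilde R_j(s)$ be its response time when only the jobs of $I$ arrive. As $t_i-t_l\ge(i-l)h$ for all $l\le i$, splitting the sums in \eqref{eq:RW} at $i$ gives $R_j(s)\le R^h_i(s)+\tilde R_j(s)$. Apply Theorem~\ref{thm:concave} to the jobs of $I$, and use $\tilde R_j(1)\le R_j(1)$. This gives
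\begin{equation}\label{eq:dom}
\sum_{j\in I}Z_{s,j}\le\sum_{j\in I}\big(1/\gamma_h+Z_{1,j}\big).
\end{equation}
Let $I_0$ be the block containing $0$. By stationarity, every nonnegative sequence $(Y_j)$ that is jointly stationary with the inter-arrival times satisfies
\[
\E[Y_0]=\E\Big[\ind(L_0=0)\sum_{j\in I_0}Y_j\Big].
\]
Take $Y_j=Z_{s,j}$, so that the left side is $r_s/H_s$. By \eqref{eq:dom}, the integrand on the right is dominated, uniformly in $s$, by a variable of mean $1/\gamma_h+r_1<\infty$. The reverse Fatou lemma and \eqref{eq:pointwise} give $\limsup_sr_s/H_s\le1/\gamma_h$. Finally, $\gamma_h\to\gamma$ as $h\uparrow1/\lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bounds}]
(a) We have $r_1=1/(\mu-\lambda)$, and $r_2=(12-\rho)r_1/8$ by \cite{NT}. Hence $d_2=(1-\rho/4)r_1$. Insert $1/\gamma\le d_s\le d_2$ into $r_N=r_2+\sum_{s=3}^Nd_s/s$.

(b) Condition on the arrivals. For a fixed job, let $F_n$ be the distribution function of its response time at server $n$. Then $F_1\le\dots\le F_N$, and
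\[
1-\prod_{n=1}^NF_n=\sum_{n=1}^N(1-F_n)\prod_{l<n}F_l\le\sum_{n=1}^N(1-F_n)F_n^{\,n-1}.
\]
Integrate over $[0,\infty)$ and average over the jobs. By \eqref{eq:d}, the $n$-th term becomes $d_n/n$ for identical servers of rate $\mu_n$. By Theorem~\ref{thm:concave}, this is at most $r_1(\mu_n)/n$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:icx} and Corollary~\ref{cor:classes}}

Condition on $\mathcal G$ and fix $j$. Adding an independent exponential variable of mean $\varepsilon$ to each service time preserves log-concavity, and the response times converge in $L^1$ as $\varepsilon\downarrow0$. We may therefore assume that the service times $X_1,\dots,X_j$ at one server have log-concave densities $p_1,\dots,p_j$ that are bounded and continuous on $\mathbb R$ and have unbounded support. Put
\[
\Sigma_i=X_i+\dots+X_j,\qquad b_i=t_j-t_i,\qquad F(x,c)=\Prob\big(\Sigma_i\le c(x+b_i)\text{ for all }i\in[j]\big).
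\]
Then $R_j(s,c)$ has distribution function $F(\cdot,c)^s$, and $\bar F=1-F$ is positive.

\begin{lemma}\label{lem:age}
The function $F$ is continuously differentiable. For each $c$ there is a nondecreasing function $\beta:\mathbb R\to[0,b_1]$ such that
\[
c\,\partial_cF(x,c)=(x+\beta(x))\,\partial_xF(x,c).
\]
\end{lemma}

\begin{proof}
Let $Q(a_1,\dots,a_j)=\Prob(\Sigma_i\le a_i\text{ for all }i)$. Conditioning on $\Sigma_i$ gives
\begin{align*}
\partial_iQ(a)={}&\Prob\big(X_l+\dots+X_{i-1}\le a_l-a_i\text{ for all }l<i\big)\\
&\times\E\Big[p_j(a_i-X_i-\dots-X_{j-1})\prod_{l=i+1}^j\ind(X_i+\dots+X_{l-1}\ge a_i-a_l)\Big].
\end{align*}
Both factors are continuous in $a$, so $Q$ and $F$ are continuously differentiable.

By rescaling the $X_i$, it suffices to treat $c=1$. At $a_i=x+b_i$, the differences $a_i-a_l=t_l-t_i$ do not depend on $x$. The first factor is then a constant $\pi_i\ge0$. The second is $h_{i,j}(t_j+x)$, where
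\[
h_{i,i}=p_i(\cdot-t_i),\qquad h_{i,l}=p_l*\big(\ind_{[t_l,\infty)}\,h_{i,l-1}\big)\quad(l>i).
\]
By the chain rule, the required identity holds with
\[
\beta(x)=\frac{\sum_ib_i\,\pi_i\,h_{i,j}(t_j+x)}{\sum_i\pi_i\,h_{i,j}(t_j+x)}
\]
wherever the denominator is positive. Elsewhere both sides of the identity vanish. The number $\beta(x)$ is the mean age at time $t_j$ of the busy period containing task $j$, given that its response time is $x$.

For nonnegative functions, write $h\preceq\tilde h$ if $h(u)\tilde h(u')\ge h(u')\tilde h(u)$ whenever $u<u'$. A log-concave density $p$ satisfies $p(\cdot-w)\preceq p(\cdot-w')$ for $w\le w'$. By the composition formula for $2\times2$ determinants \cite{Karlin}, convolution with $p$ therefore preserves $\preceq$. So does multiplication by a common indicator function.

Let $i<k\le j$. The function $h_{i,k}$ is a nonnegative mixture of the translates $p_k(\cdot-w)$ with $w\ge t_k$. Hence $h_{k,k}\preceq h_{i,k}$, and by induction $h_{k,j}\preceq h_{i,j}$. For $u=t_j+x<u'=t_j+x'$, the difference $\beta(x')-\beta(x)$ has the sign of
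\[
\sum_{i<k}(b_i-b_k)\,\pi_i\pi_k\big[h_{k,j}(u)h_{i,j}(u')-h_{k,j}(u')h_{i,j}(u)\big]\ge0 .
\]
Thus $\beta$ is nondecreasing where it is defined. Extend it monotonically to $\mathbb R$, with values in $[0,b_1]$.
\end{proof}

\begin{lemma}[Block and Savits \cite{BS}]\label{lem:ifra}
We have $c\,\partial_cF\ge-\bar F\log\bar F$.
\end{lemma}

\begin{proof}
We recall the argument. Let $\theta\ge1$ and $X=(X_1,\dots,X_j)$. We claim that $\E[\psi(X/\theta)^\theta]\le(\E[\psi(X)])^\theta$ for every bounded nondecreasing Borel function $\psi\ge0$. In one dimension, the survival function is log-concave and equals $1$ at $0$, which gives the claim for indicators of half-lines. Writing $\psi=\int_0^\infty\ind(\psi>u)\,du$ and using Minkowski's inequality gives it for all $\psi$. Applying this to one coordinate at a time proves the claim.

Now let $\psi$ be the indicator that the response time at speed $c$ exceeds $x$. We obtain $\bar F(x,\theta c)\le\bar F(x,c)^\theta$. Differentiate at $\theta=1$.
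\end{proof}

Extend the harmonic numbers to real $u\ge1$ by
\begin{equation}\label{eq:H}
H(u)=\int_0^\infty\big[1-(1-e^{-y})^u\big]dy,\qquad\text{and put}\qquad\ell(u)=H'(u)/H(u).
\end{equation}

\begin{lemma}\label{lem:gain}
For all $u\ge1$, $c>0$ and $x_0\ge0$,
\[
\int_{x_0}^\infty-F^u\log F\,dx\ \le\ \ell(u)\int_{x_0}^\infty uF^{u-1}\,c\,\partial_cF\,dx .
\]
\end{lemma}

\begin{proof}
For $y>0$, write $z=1-e^{-y}$ and $\ell=\ell(u)$, and define
\[
A(y)=-z^u\log z,\qquad B(y)=\ell\,u\,z^{u-1}(1-z),\qquad M(y)=\frac1y\int_0^y\big[A(w)-wB(w)\big]dw .
\]
We first show that $0\le M\le A$. By \eqref{eq:H}, $\int_0^\infty A\,dy=H'(u)$ and $\int_0^\infty yB\,dy=\ell H(u)=H'(u)$. So $yM(y)$ tends to zero at both ends of $(0,\infty)$. The ratio
\[
\frac{yB(y)}{A(y)}=\ell u\,\frac{-\log(1-z)/z}{-\log(z)/(1-z)}
\]
is increasing in $z$, since its numerator increases and its denominator decreases. Hence $(yM)'=A-yB$ changes sign at most once, from positive to negative, and $M\ge0$. Similarly, $y(A-M)$ tends to zero at both ends, and its derivative is
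\[
y(A'+B)=y\,z^{u-1}(1-z)\,(\ell u-1-u\log z).
\]
The last factor is decreasing, so $M\le A$. The identity $(yM)'=A-yB$ now reads
\begin{equation}\label{eq:split}
A=M+y\,(B+M'),\qquad\text{with }M\ge0\text{ and }B+M'\ge0 .
\end{equation}

Let $y(x)=-\log\bar F(x,c)$ and $G(x)=x+\beta(x)$. By Lemmas~\ref{lem:age} and~\ref{lem:ifra}, $y\le Gy'$. By monotone convergence we may assume $F(x_0,c)>0$. Then \eqref{eq:split} gives, for $x\ge x_0$,
\[
A(y)\le M(y)+G\,\frac{d}{dx}M(y)+G\,B(y)\,y' .
\]
Integrate the first two terms on the right over $[x_0,x_1]$. By integration by parts, the result is
\[
\big[G\,M(y)\big]_{x_0}^{x_1}-\int_{x_0}^{x_1}M(y)\,d\beta\ \le\ G(x_1)\,M(y(x_1))\ \le\ (x_1+b_1)\,\bar F(x_1,c).
\]
Here we used that $\beta$ is nondecreasing, that $G(x_0)\ge0$, and that $0\le M\le A\le1-z$. The last bound tends to zero as $x_1\to\infty$, because the response time has finite mean. Therefore
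\[
\int_{x_0}^\infty A(y)\,dx\le\int_{x_0}^\infty G\,B(y)\,y'\,dx .
\]
Finally, $A(y)=-F^u\log F$, and $GB(y)y'=\ell uF^{u-1}c\,\partial_cF$ by Lemma~\ref{lem:age}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:icx}]
Response times decrease with the speed, so we may assume equality in \eqref{eq:speedup}. Let $c(u)=cH(u)/H_s$ for $s\le u\le s'$. For $s<u<s'$,
\[
\frac{d}{du}F(x,c(u))^u=F^u\log F+\ell(u)\,uF^{u-1}\,c(u)\,\partial_cF ,
\]
where the right side is evaluated at $(x,c(u))$. The first term is bounded in absolute value by $\bar F(x,c)$, which is integrable on $[0,\infty)$. The second is nonnegative. We may thus integrate over $u\in[s,s']$ and $x\ge x_0$ in either order. Lemma~\ref{lem:gain} gives
\[
\int_{x_0}^\infty\big[1-F(x,c')^{s'}\big]dx\le\int_{x_0}^\infty\big[1-F(x,c)^s\big]dx\qquad(x_0\ge0).
\]
This is $R_j(s',c')\icx R_j(s,c)$ conditional on $\mathcal G$. Given $\mathcal G$, the waiting time $W_j$ is a nondecreasing convex function of $R_{j-1}$, so it is ordered in the same way. Taking expectations removes the conditioning, and monotone convergence gives the steady-state statement. The converse follows from $\E[R_1(s,c)]=H_s/(\mu c)$ under (E).
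\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:classes}]
Given $\mathcal G$, the response times of the $K$ classes are independent. Each is ordered by the proof above, or by monotonicity in the speed if $s_k'=s_k$. Their maximum is nondecreasing and convex in each argument, so we can replace the classes one at a time. The waiting times follow as before.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:opt} and~\ref{thm:budget}}

We use Pr\'ekopa's theorem \cite{Prekopa}: integrating a jointly log-concave function over some of its variables gives a log-concave function of the others.

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
(a) For $s\in[N]$, let $\hat s$ be the largest minimizer of $e_{s'}$ over $s\le s'\le N$. Then $\hat s\in\mathcal S$, $\hat s\ge s$ and $e_{\hat s}\le e_s$. By Theorem~\ref{thm:icx}, $\hat S$ dominates $S$.

(b) Choose $h>1/(\mu c_s)$, with $h<1/(\mu c_{s-1})$ if $s>1$. Let $m^3$ jobs arrive, each followed by a long gap, and then let $m^2$ jobs arrive with spacing $h$.

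With $s'<s$ servers, the $k$-th job of the last group has mean response time at least $(k-1)(1/(\mu c_{s'})-h)$. The expected total is therefore at least a positive constant times $m^4$, for large $m$. With $s'\ge s$ servers, the $D/M/1$ queues with spacing $h$ are stable. If the gaps are long enough, the expected total is then $m^3e_{s'}/\mu+O(m^2)$. Since $s\in\mathcal S$, the choice $s'=s$ is strictly best for large $m$. The cost of a strategy is linear in its law, so $S=s$ is the only optimal strategy.

(c) The substitution $1-e^{-y}=\exp(-e^w)$ in \eqref{eq:H} gives
\[
H(e^a)=\int_{\mathbb R}\big(1-\exp(-e^{a+w})\big)\,\frac{e^w}{\exp(e^w)-1}\,dw .
\]
With $x=e^w$, the logarithmic derivatives in $w$ of $1-\exp(-e^w)$ and of $e^w/(\exp(e^w)-1)$ are $x/(e^x-1)$ and $1-x/(1-e^{-x})$. Both are decreasing, so the integrand is jointly log-concave in $(a,w)$. By Pr\'ekopa's theorem, $\log e_s=\log H_s-\varphi\log s$ is a concave function of $\log s$.

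Suppose that $s<N$ and $e_s<e_N$. Concavity gives $e_{s'}>e_s$ for $s<s'\le N$, and $e_{s'}<e_s$ for $s'<s$. So $\mathcal S\setminus\{N\}=\{s<N:e_s<e_N\}$, and this set is an initial segment of $[N]$. It is nonempty exactly when $1=e_1<e_N$, that is, when $N^\varphi<H_N$. In that case $e_{s_0}<e_{s_0+1}$, so
\[
\frac{\varphi}{s_0+1}<\varphi\log\frac{s_0+1}{s_0}<\log\frac{H_{s_0+1}}{H_{s_0}}<\frac1{(s_0+1)H_{s_0}},
\]
and $H_{s_0}<1/\varphi$. Finally, if $\varphi\ge\log_2(3/2)$, then $e_2\le e_1$. By concavity $e_s$ is nonincreasing, and Theorem~\ref{thm:icx} applies to each pair $s,s+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
Condition on $\mathcal G$, and fix $j$ and $x_0\ge0$. With $\Sigma_i$ and $b_i$ as in Appendix~C, define, for real $s\ge1$,
\[
Y(s)=\Big(\max_{i\in[j]}\{\Sigma_i-s(b_i+x_0)\}\Big)^+ .
\]
This is nonincreasing in $s$ and jointly convex in $(X_1,\dots,X_j,s)$. By Pr\'ekopa's theorem, $\Prob(Y(s)\le w)$ is log-concave in $(s,w)$. Let $q(z,s)$ be the lower $z$-quantile of $Y(s)$. Its epigraph in $s$ is the convex set $\{(s,w):\Prob(Y(s)\le w)\ge z\}$. So $q(z,\cdot)$ is nonnegative, nonincreasing and convex.

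For integer $s$, the variable $s\,(R_j(s,s)-x_0)^+$ is the maximum of $s$ independent copies of $Y(s)$. Hence
\[
\E\big[(R_j(s,s)-x_0)^+\big]=\int_0^1q(z,s)\,z^{s-1}\,dz .
\]
A product of nonnegative, nonincreasing convex functions has the same three properties. The left side is therefore nonincreasing and convex in $s$. Let $\Phi$ be its piecewise linear interpolation on $[1,N]$. If $\E[S]\le S^*$, then Jensen's inequality gives $\E[\Phi(S)]\ge\Phi(\E[S])\ge\Phi(S^*)$, and the stated strategy attains $\Phi(S^*)$. This holds for every $x_0\ge0$. The waiting times and the removal of the conditioning are handled as in Theorem~\ref{thm:icx}.
\end{proof}

\end{document}
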